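\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[left=2.8cm,top=2cm,bottom=2cm,right=2.8cm]{geometry}

\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mf}{{\cal M}_{\rm fix}}
\newcommand{\Md}{{\cal M}_{\rm dyn}}
\newcommand{\ul}{u_{\min}}
\newcommand{\uh}{u_{\max}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Sharp bounds on the gain from rewiring in a nonlinear model of opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract}: We study a logistic model of opinion dynamics with fixed positive convictions, in which a planner chooses symmetric nonnegative connection strengths of any size. We ask how much is gained by letting them depend on time. When any two agents may be connected, we prove that the long-run mean opinion never exceeds $5/4$ times the highest mean opinion (HMO) of fixed networks. Moreover, for any time-dependent network, one fixed forest gives every agent at least $16/25$ of its long-run average opinion, up to an arbitrarily small error. These are the best constants valid for communities of every size. For general concave stubbornness terms the best constants are $2$ and $1/4$, and the continuous-time Friedkin--Johnsen model is extremal. If connections are confined to a connected graph in which the largest number of non-neighbours of an agent is $D$, the worst-case ratio of mean opinions in the logistic model lies between $1+D/2$ and $D+5/4$.\\

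\noindent {\bf AMS Subject Classification: 91D30, 92D25, 34H05}.

\section{Introduction}\label{sect1}

The opinion of a community depends on who talks to whom, and also on when. An organizer who can shape a social network can usually reshape it too, by rotating committees or sending a speaker to different audiences in turn. Such rewiring is harder to plan and to carry out than a permanent arrangement, so it is useful to know what it can achieve.

We consider $N$ agents whose opinions obey
\begin{equation}\label{model}
x_i'(t)=\sum_{j=1}^N a_{ij}(t)\,(x_j(t)-x_i(t))+f_i(x_i(t)),\qquad i=1,\ldots,N.
\end{equation}
The connectivity matrix $A(t)=(a_{ij}(t))$ belongs to the set ${\cal A}$ of symmetric nonnegative matrices with zero diagonal. Our main case is the \textit{logistic model} of \cite{LRS,ReTu},
$$
f_i(x)=\sigma_i(u_i-x)x,
$$
with \textit{conviction} $u_i>0$ and \textit{stubbornness} $\sigma_i>0$. It also describes a population dispersing among $N$ patches \cite{JOSP,RuTo}. More generally, we speak of a \textit{concave model} if each $f_i$ is continuous and concave on $[0,\infty)$, positive on $(0,u_i)$, and zero at some $u_i>0$. This includes the \textit{linear model} $f_i(x)=\sigma_i(u_i-x)$, the continuous-time Friedkin--Johnsen model with symmetric weights \cite{FJ,Ta}.

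Reynolds and Torres \cite{RT} asked which fixed network produces the highest mean opinion ({\bf HMO}) at equilibrium in the logistic model. They solved the case $N=2$, gave an explicit upper bound for every $N$, and found a criterion for that bound to be attained, in which case a path is optimal. They named time-varying networks as a direction for further work. This leads to the question of the present paper: {\bf by how much can a time-dependent network outperform the best fixed one?}

Time-dependent networks are known to have large advantages in other problems, such as control \cite{LCLWB} and synchronization \cite{ZS}. For stubborn agents they have been studied with regard to stability \cite{PTCF} and tracking \cite{GB}. The closest problem we know is that of H\"aggstr\"om and Hirscher \cite{HH}, who schedule averaging steps to maximize the value at one vertex, without the terms $f_i$. We are not aware of an earlier bound on the advantage of rewiring in \eqref{model}.

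To state the problem precisely, let $\ul$ and $\uh$ be the extreme convictions. All solutions are taken in the invariant box $Q=[\ul,\uh]^N$. A \textit{schedule} is a locally integrable map $A:[0,\infty)\to{\cal A}$. An \textit{average profile} is a vector
$$
m=\lim_{n\to\infty}\frac1{T_n}\int_0^{T_n}x(t)\,dt,\qquad T_n\to\infty,
$$
where $x$ solves \eqref{model} for some schedule. Writing $x^*(A)$ for the equilibrium of a fixed network, we compare
$$
\Mf=\sup_{A\in{\cal A}}\frac1N\sum_{i=1}^N x_i^*(A)\qquad\text{and}\qquad \Md=\sup_{m}\frac1N\sum_{i=1}^N m_i .
$$
Our main result is that in the logistic model, for every $N$ and all positive $u,\sigma$,
$$
\Mf\le\Md\le\frac54\,\Mf ,
$$
and that no smaller constant works for all $N$. There is also an individual version: for every average profile $m$ and every $c<16/25$, some fixed forest satisfies $x_i^*(A)\ge c\,m_i$ for all $i$. This fails in general for $c>16/25$. Over the class of concave models, the corresponding sharp constants are $2$ and $1/4$. These statements assume that any two agents may be connected. A single forbidden connection can raise the ratio arbitrarily close to $3/2$ or beyond, and on a star the worst-case ratio is $N-O(\sqrt N)$.

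The number $5/4$ comes from a conflict within one influential agent. With $u=\sigma=1$, its output $x(1-x)$ is largest at $x=1/2$, but it cannot lift anybody above its own opinion. A schedule lets it alternate between the opinions $1/2$ and $1$. A fixed network has to compromise. At $x=4/5$ the output is $(4/5)^2$ times the maximum, which is enough to hold every listener at $4/5$ of its level. The difficulty is that the listeners fluctuate too. We show that the resulting losses can be charged to distinct influential agents, whose own opinions make up for them.

Several tools come from elsewhere. Occupation measures are standard in long-run optimal control \cite{GR}. Our construction of fixed networks adapts the partial-sum criterion of \cite[Theorem 4]{RT}. Lemma \ref{threshold} is in the spirit of threshold proofs of prophet inequalities \cite{SC}, and Lemma \ref{rounding} uses the vertex and matching argument of Lenstra, Shmoys and Tardos \cite{LST}.

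Section \ref{sect2} relates equilibria to time averages, and Section \ref{sect3} proves the upper bounds. Sections \ref{sect4} and \ref{sect5} show that the constants are optimal. Section \ref{sect6} treats forbidden connections. Section \ref{sect7} shows that, in the logistic model with all connections allowed and parameters in a fixed compact range, the gain is $O(\log N/N)$. Some conclusions close the paper.

\section{Equilibria and time averages}\label{sect2}

In Sections \ref{sect2} and \ref{sect3} the model is any concave model. To treat all cases together, put
$$
(q,\gamma)=\begin{cases}(2,\,1/4)&\text{for the logistic model},\\ (1,\,1)&\text{otherwise},\end{cases}
\qquad C=1+\gamma,\qquad g(\rho)=\rho^{q-1}(1-\rho).
$$
For $0\le\rho\le1$ and $x\ge0$ we have
\begin{equation}\label{scale}
f_i(\rho x)\ge\rho f_i(x),\qquad f_i(\rho x)\ge\rho^q f_i(x),\qquad g(\rho)\le\gamma .
\end{equation}
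The function $d_i=-f_i$ is convex, and it is positive and increasing on $(u_i,\infty)$.

System \eqref{model} is cooperative and locally Lipschitz in the positive orthant, so the usual comparison principle holds there. The constant states $\ul{\bf 1}$ and $\uh{\bf 1}$ are a subsolution and a supersolution, whence the invariance of $Q$. The first lemma is standard (see \cite{ReTu} for the logistic case).

\begin{lemma}\label{equil}
A fixed network $A$ has a unique equilibrium $x^*(A)$ in $Q$, and it attracts all of $Q$. If the right-hand side of \eqref{model} is nonnegative at $z\in(0,\uh]^N$, then $x^*(A)\ge z$.
\end{lemma}

\Proof
The solutions from $\ul{\bf 1}$ and $\uh{\bf 1}$ converge monotonically to equilibria $x\le y$. They enclose every solution in $Q$, and the second stays above $z$. It remains to show that $x=y$. Symmetry of $A$ gives
$$
\sum_i\big(y_if_i(x_i)-x_if_i(y_i)\big)=0,
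$$
and by \eqref{scale} every term vanishes. If $x_i<y_i$, let $c=f_i(x_i)/x_i=f_i(y_i)/y_i$. Concavity gives $f_i(s)\le cs$ on $(0,x_i)$, so $c>0$ and $f_i(x_i)<f_i(y_i)$. Since $\sum_if_i(x_i)=0=\sum_if_i(y_i)$, there is no such $i$.
\qed

We write $\E[Z;F]$ for the integral of a random variable $Z$ over an event $F$. The next lemma holds because opinion only flows from higher to lower values.

\begin{lemma}\label{levels}
For every average profile $m$ there are random variables $X_i\in[\ul,\uh]$ with $\E X_i=m_i$ and
\begin{equation}\label{level}
\sum_{i=1}^N\E[f_i(X_i);\,X_i\ge\ell]\ge0\qquad\text{for every }\ell\in\mathbb{R}.
\end{equation}
For a fixed network, \eqref{level} holds with the constants $X_i=x_i^*(A)$.
\end{lemma}

\Proof
Along a subsequence, the law of $x_i(t)$ with $t$ uniform in $[0,T_n]$ converges weakly for each $i$. Let $X_i$ have the limit law. If $\Phi$ is convex and $C^1$, then
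$$
\sum_{i,j}a_{ij}\Phi'(x_i)(x_j-x_i)\le\sum_{i,j}a_{ij}\big(\Phi(x_j)-\Phi(x_i)\big)=0 .
$$
Hence $\frac{d}{dt}\sum_i\Phi(x_i)\le\sum_i\Phi'(x_i)f_i(x_i)$. Averaging over $[0,T_n]$ and passing to the limit gives $\sum_i\E[\Phi'(X_i)f_i(X_i)]\ge0$. Now let $\Phi'$ tend boundedly to the indicator of $[\ell,\infty)$. The last assertion is the case of a constant solution.
\qed

Conversely, inequalities of this kind between numbers produce a fixed network. We call $A$ a \textit{forest} if the graph of its positive entries has no cycles.

\begin{lemma}\label{forest}
Let $z\in(0,\uh]^N$ and $b,h\in\mathbb{R}^N$ satisfy, for all $i$ and $\ell$,
$$
b_i\le f_i(z_i),\qquad b_i(z_i-h_i)\ge0,\qquad \sum_{j:\,h_j\ge\ell}b_j\ge0 .
$$
For every $\eps\in(0,1)$ there is a forest $A$ with $x^*(A)\ge(1-\eps)z$. Each of its edges joins agents $i,j$ with $b_i<0<b_j$ and $h_i\le h_j$.
\end{lemma}

\Proof
Regard $b_j>0$ as a supply and $-b_i>0$ as a demand, and list each kind in decreasing order of $h$. Repeatedly transfer as much as possible from the first remaining supply $j$ to the first remaining demand $i$, and call the amount $F_{ij}$. By the hypothesis at $\ell=h_i$, demand $i$ is met in full by supplies with $h_j\ge h_i$. After a transfer, at least one of its two agents is never used again, so the transfers form a forest.

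Put $\tilde z_i=(1-\eps)z_i$ if $b_i<0$, and $\tilde z_i=z_i$ otherwise. Along a transfer, $\tilde z_j\ge h_j\ge h_i>\tilde z_i$, so we may set
$$
a_{ij}=a_{ji}=\frac{F_{ij}}{\tilde z_j-\tilde z_i},
$$
with all other entries zero. At $\tilde z$, the right-hand side of \eqref{model} is at least $f_j(z_j)-b_j\ge0$ when $b_j\ge0$. When $b_i<0$ it equals $f_i(\tilde z_i)-b_i\ge-\eps b_i>0$. Lemma \ref{equil} finishes the proof.
\qed

\section{Upper bound for the {\bf HMO} under rewiring}\label{sect3}

Fix an average profile $m$ and random variables $X_i$ as in Lemma \ref{levels}.

\subsection{Donors and recipients}

Let $S_i=\E f_i(X_i)$. The agents in $J=\{j:S_j>0\}$ are the \textit{donors}, and those in the complement $I$ are the \textit{recipients}. By Jensen's inequality, a donor has $f_j(m_j)\ge S_j>0$, hence $m_j<u_j$. A family of random variables $Y_i\in[u_i,\uh]$, $i\in I$, is called \textit{affordable} if
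\begin{equation}\label{afford}
\sum_{i\in I}\E[d_i(Y_i);\,Y_i\ge\ell]\le S(\ell):=\sum_{j\in J:\,u_j\ge\ell}S_j\qquad\text{for every }\ell .
\end{equation}

\begin{lemma}\label{split}
There is an affordable family with $\E Y_i\ge m_i$ for all $i\in I$.
\end{lemma}

\Proof
For a donor, $\E[f_j(X_j);X_j\ge\ell]$ is at most $S_j$ if $\ell\le u_j$, and at most $0$ otherwise. In view of \eqref{level}, it suffices to find, for each recipient, $Y_i\in[u_i,\uh]$ with $\E Y_i\ge m_i$ and
\begin{equation}\label{dom}
\E[f_i(X_i);X_i\ge\ell]\le\E[f_i(Y_i);Y_i\ge\ell]\qquad\text{for every }\ell.
\end{equation}

Realize $X_i$ as a nondecreasing function on $(0,1)$, and put $H(r)=\int_0^rf_i(X_i)$. This function is nondecreasing up to $r_0=\PP(X_i<u_i)$ and nonincreasing afterwards, with $H(0)=0\ge H(1)$. Choose $r_1\in[r_0,1]$ with $H(r_1)=0$, so that $H\ge0$ on $[0,r_1]$. Let $Y_i=u_i$ on $(0,r_1]$ and $Y_i=X_i$ on $(r_1,1)$.

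If $r_1>0$, Jensen's inequality shows that $f_i$ is nonnegative at the mean of $X_i$ over $(0,r_1]$. That mean is thus at most $u_i$, and $\E Y_i\ge m_i$. The right side of \eqref{dom} is the integral of $f_i(X_i)$ over the part of $\{X_i\ge\ell\}$ in $(r_1,1)$. Up to an endpoint, $\{X_i\ge\ell\}$ is an interval $(r,1)$. So the two sides of \eqref{dom} agree if $r\ge r_1$, and otherwise the right side exceeds the left by $H(r)\ge0$.
\qed

Condition \eqref{afford} lets a donor deliver all its output at the level $u_j$. A fixed network can imitate this at the price of a factor $C$. Relative to that factor, each donor has a surplus $\gamma u_j$.

\begin{lemma}\label{realize}
Let $(y_i)_{i\in I}$ be an affordable family of constants. For every $\eps\in(0,1)$ there is a forest $A$ with
$$
x_i^*(A)\ge\frac{1-\eps}{C}\,y_i\quad(i\in I),\qquad x_j^*(A)\ge\frac{1-\eps}{C}\,(m_j+\gamma u_j)\quad(j\in J).
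$$
Each of its edges joins some $i\in I$ to some $j\in J$ with $u_i<y_i\le u_j$.
\end{lemma}

\Proof
We apply Lemma \ref{forest} with
\begin{align*}
z_i&=y_i/C, & h_i&=y_i/C, & b_i&=C^{-q}f_i(y_i) && (i\in I),\\
z_j&=\max(u_j,\,m_j+\gamma u_j)/C, & h_j&=u_j/C, & b_j&=C^{-q}S_j && (j\in J).
\end{align*}
By \eqref{scale} and \eqref{afford}, we only have to check that $f_j(z_j)\ge C^{-q}f_j(m_j)$ for donors. If $q=1$, then $z_j=(m_j+u_j)/2$ and this follows from concavity. In the logistic model,
$$
f_j\left(\tfrac45y\right)=\left(\tfrac45\right)^2\sigma_j\,y\left(\tfrac54u_j-y\right).
$$
The product $y(\frac54u_j-y)$ equals $u_j^2/4$ at $y=u_j$, and $(m_j+u_j/4)(u_j-m_j)$ at $y=m_j+u_j/4$. Both values are at least $m_j(u_j-m_j)$.
\qed

\subsection{Removing the fluctuations}

Given a random variable $Y\in[u_i,\uh]$, its \textit{threshold} is the largest $y\in[u_i,\uh]$ such that
$$
d_i(y)\le\E[d_i(Y);\,Y\ge y].
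$$
It exists because the inequality holds at $u_i$ and its right side is left-continuous.

\begin{lemma}\label{threshold}
The following statements hold.
\begin{itemize}
\item[(i)] The thresholds of an affordable family form an affordable family of constants.
\item[(ii)] The threshold $y$ of $Y$ satisfies $\E Y\le Cy$.
\item[(iii)] If $Y$ is constant, then $y\ge Y$. If $Y$ takes finitely many values and $b$ is the second largest, then $\E Y\le y+\gamma b$.
\end{itemize}
\end{lemma}

\Proof
Write $d=d_i$. For $\ell\le y$ we have $d(y)\le\E[d(Y);Y\ge\ell]$, which gives (i). Maximality of $y$ gives
\begin{equation}\label{tail}
\E[d(Y);\,Y>y]\le d(y).
\end{equation}
If $d(y)=0$, then $Y\le y$ almost surely and (ii) holds. Otherwise, for $x>y$ and $\rho=y/x$, \eqref{scale} yields
$$
(x-y)\,d(y)\le x(1-\rho)\rho^q d(x)=y\,g(\rho)\,d(x)\le\gamma y\,d(x).
$$
Together with \eqref{tail}, this shows that $\E(Y-y)^+\le\gamma y$, and (ii) follows.

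The first assertion of (iii) is clear. For the second, let $v$ be the largest value. The case $y\le b$ follows from (ii), and the case $y\ge v$ is trivial. If $b<y<v$, put $\rho=y/v$. Then $\PP(Y=v)\,d(v)\le d(y)\le\rho^qd(v)$, so
$$
\E Y-y\le b+\rho^q(v-b)-y=(1-\rho^q)\,b-(1-\rho^{q-1})\,y\le g(\rho)\,b\le\gamma b .
$$
\qed

Lemmas \ref{realize} and \ref{threshold}(ii) each lose a factor $C$. For the mean opinion, the second loss can be covered by the surplus of the donors.

\begin{lemma}\label{rounding}
There is an affordable family of constants with
$$
\sum_{i\in I}y_i\ge\sum_{i\in I}m_i-\gamma\sum_{j\in J}u_j .
$$
\end{lemma}

\Proof
Take $(Y_i)$ from Lemma \ref{split}. If $J$ is empty, \eqref{afford} forces $Y_i=u_i$ and we are done. Otherwise, label the donors $1,\ldots,K$ so that $u_1\ge\ldots\ge u_K$. Define the bands $B_k=(u_{k+1},u_k]$ for $k<K$, and $B_K=(0,u_K]$. By \eqref{afford}, a recipient with $u_i>u_1$ has $Y_i=u_i$. We put $y_i=u_i$ for these recipients and ignore them from now on. Every other $Y_i$ lies almost surely in the union of the bands, again by \eqref{afford}.

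Let $L_k=\sum_i\E[d_i(Y_i);Y_i\in B_k]$. The function $S$ is constant on each nonempty band. Letting the level in \eqref{afford} decrease to the lower end of the band, we get
\begin{equation}\label{load}
L_1+\cdots+L_k\le S(\ell)\qquad\text{for }\ell\in B_k .
\end{equation}
For each pair $(i,k)$ with $\PP(Y_i\in B_k)>0$, let $v_{ik}=\E[Y_i\mid Y_i\in B_k]\in B_k\cap[u_i,\uh]$. In variables indexed by these pairs, consider the linear program
$$
\text{maximize }\sum_{i,k}p_{ik}v_{ik}\quad\text{subject to}\quad p_{ik}\ge0,\quad\sum_kp_{ik}=1,\quad\sum_ip_{ik}\,d_i(v_{ik})\le L_k .
$$
By convexity of $d_i$, the point $p_{ik}=\PP(Y_i\in B_k)$ is feasible. Take an optimal vertex $p$, and let $Z_i$ equal $v_{ik}$ with probability $p_{ik}$. Then $\sum_i\E Z_i\ge\sum_i\E Y_i$, and $(Z_i)$ is affordable by \eqref{load}.

To each nonconstant $Z_i$, associate the two highest bands with $p_{ik}>0$. Consider any $n$ such recipients, and suppose that $n'$ bands in total are associated with them. The columns of the constraint matrix belonging to these $2n$ positive variables are linearly independent, since otherwise $p$ could be moved in two opposite directions. These columns vanish outside $n+n'$ rows, so $n'\ge n$. By Hall's marriage theorem, the nonconstant $Z_i$ can be assigned distinct associated bands $B_{k(i)}$.

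The second largest value of $Z_i$ is at most $u_{k(i)}$. By Lemma \ref{threshold}, the thresholds $y_i$ of the $Z_i$ are affordable, with $y_i\ge\E Z_i-\gamma u_{k(i)}$ if $Z_i$ is nonconstant and $y_i\ge\E Z_i$ otherwise. Since the $k(i)$ are distinct, summation gives the result.
\qed

\begin{theorem}\label{main}
Let $C=5/4$ for the logistic model and $C=2$ for any other concave model. Let $m$ be an average profile and $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] (Mean opinion) There is a fixed forest $A\in{\cal A}$ with $\sum_ix_i^*(A)\ge(1-\eps)\,C^{-1}\sum_im_i$. In particular,
$$\Md\le C\,\Mf .$$
\item[(ii)] (Individual opinions) There is a fixed forest $A\in{\cal A}$ with $x_i^*(A)\ge(1-\eps)\,C^{-2}m_i$ for every $i$.
\end{itemize}
\end{theorem}

\Proof
For (i), apply Lemma \ref{realize} to the family of Lemma \ref{rounding}; the terms $\gamma\sum_{j\in J}u_j$ cancel. For (ii), apply it to the thresholds of the family of Lemma \ref{split}, and use Lemma \ref{threshold}(i),(ii).
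\qed

\begin{remark}
The theorem concerns individual trajectories, so it covers random and opinion-dependent networks with locally integrable weights. The schedule enters only through Lemma \ref{levels}, whose proof needs just $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$. Hence the theorem also holds for balanced directed schedules.
\end{remark}

\section{Optimality of the bound for the mean opinion}\label{sect4}

The examples in Sections \ref{sect4}--\ref{sect6} use the logistic or the linear model, that is, $f_i(x)=\sigma_ix^{q-1}(u_i-x)$. It is convenient to allow, temporarily, \textit{inert} agents with conviction $\ul$ and stubbornness zero. An isolated inert agent keeps its opinion. A group of inert agents can be \textit{charged} as close to $\uh$ as desired, by connecting them for a long time to one agent of conviction $\uh$. Indeed, the solution from $\ul{\bf 1}$ increases to an equilibrium, and there these agents share a value, which must be $\uh$.

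\begin{lemma}\label{inert}
Suppose that a community contains inert agents and that, under a piecewise constant schedule, the solution from $\ul{\bf 1}$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^Tx_i\,dt>c_i$ for every $i$. Then there is a periodic piecewise constant schedule, using no new connections, with the following property. If the inert agents are given sufficiently small positive stubbornness, every average profile of this schedule satisfies $m_i>c_i$ for all $i$.
\end{lemma}

\Proof
Choose $T$ such that the averages over $[0,T]$ exceed the $c_i$. By continuous dependence, this persists for small positive stubbornness. Repeat the schedule with period $T$. Each period starts above $\ul{\bf 1}$, so by comparison the same lower bounds hold in every period.
\qed

\subsection{A leader with two audiences}

Consider a \textit{leader} with $u=\sigma=1$, together with $n$ \textit{followers} and $n'$ \textit{sceptics} of small conviction $\eta>0$. Each sceptic has stubbornness $s/n'$, and the stubbornness of the followers will be very small.

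At the equilibrium of a fixed network, an agent with the largest opinion has $f_i(x_i^*)\ge0$. Therefore the opinion $\theta$ of the leader is the largest one. Adding the equilibrium equations gives
$$
\frac{s}{n'}\sum_{\rm sceptics}(x_i^*-\eta)^q\le\sum_{\rm sceptics}d_i(x_i^*)\le g(\theta).
$$
By Jensen's inequality, whatever the stubbornness of the followers,
\begin{equation}\label{static}
N\Mf\le n'\eta+\max_{0\le\theta\le1}\left[(n+1)\theta+n'\left(\frac{g(\theta)}{s}\right)^{1/q}\right].
\end{equation}

If the followers are inert, a schedule can charge them, isolate them, and then run any fixed network on the remaining agents. By Lemma \ref{inert}, for every $\delta>0$ and sufficiently small positive stubbornness of the followers,
\begin{equation}\label{dynamic}
N\Md\ge n+(n'+1)\,{\cal M}'-\delta,
\end{equation}
where ${\cal M}'$ is the value of $\Mf$ for the leader and the sceptics alone. We have ${\cal M}'\ge1/(1+s)$, by Lemma \ref{forest} with $z_i=h_i=1/(1+s)$ and $b_i=f_i(z_i)$. Here $\sum_ib_i=s\eta(1+s)^{1-q}>0$.

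\begin{theorem}\label{sharpmean}
The supremum of $\Md/\Mf$ over all $N,u,\sigma$ is $5/4$ in the logistic model and $2$ in the linear model. It is approached with periodic schedules.
\end{theorem}

\Proof
In the logistic model, take $n=3k-1$, $n'=4k$ and $s=1$. By the Cauchy--Schwarz inequality,
$$
3\theta+4\sqrt{\theta(1-\theta)}=\tfrac32+3\left(\theta-\tfrac12\right)+4\sqrt{\tfrac14-\left(\theta-\tfrac12\right)^2}\le4 .
$$
Thus \eqref{static} and \eqref{dynamic} give $N\Mf\le4k(1+\eta)$ and $N\Md\ge5k-\frac12-\delta$.

In the linear model, take $n=k-1$, $n'=k^2$ and $s=k$. Then $N\Mf\le k+k^2\eta$ and $N\Md\ge2k-2-\delta$. In both cases, let $\eta,\delta\to0$ and then $k\to\infty$. Theorem \ref{main} gives the reverse inequalities.
\qed

\subsection{When rewiring does not help}

\begin{proposition}\label{nogain}
(i) In every concave model with $N=2$, we have $\Md=\Mf$.

\noindent(ii) In the logistic model, the bound of \cite[Theorem 2]{RT} holds for all schedules:
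$$
\Md\le\frac1{2N}\left(\Big(\sum_i\sigma_i^{-1}\Big)^{1/2}\Big(\sum_i\sigma_iu_i^2\Big)^{1/2}+\sum_iu_i\right).
$$
Hence, under the criterion of \cite[Theorem 4]{RT}, the path constructed there is optimal among all schedules.
\end{proposition}

\Proof
By \eqref{level} and Jensen's inequality, every average profile satisfies $\sum_if_i(m_i)\ge0$. In the logistic model this reads $\sum_i\sigma_i(m_i-u_i/2)^2\le\frac14\sum_i\sigma_iu_i^2$, and (ii) follows from the Cauchy--Schwarz inequality.

For (i), we may assume $u_1<u_2$. On the compact set $\{x\in Q:x_1\ge x_2\}$ we have $(x_1-x_2)'\le f_1(x_1)-f_2(x_2)<0$. So $x_1\le x_2$ after a finite time, and $m_1\le m_2$. Since also $f_2(m_2)\ge0$, Lemma \ref{forest} applies with $z=h=m$ and $b_i=f_i(m_i)$.
\qed

\noindent{\bf Example. }Three agents are enough for a gain. In the logistic model, take $n=n'=s=1$. The maximum in \eqref{static} is $1+\sqrt5/2$. Lemma \ref{forest}, with $z=h=(\frac12+\frac{\sqrt2}4,\frac{\sqrt2}4)$ and $b_i=f_i(z_i)$, gives $2{\cal M}'\ge(1+\sqrt2)/2$. Since $(3+\sqrt2)/(2+\sqrt5)>1.04$, small $\eta$ and $\delta$ give $\Md>1.04\,\Mf$.

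\section{Optimality of the bound for individual opinions}\label{sect5}

We first prove a partial converse to Lemma \ref{levels}, in which additional agents store opinion at several levels.

\begin{proposition}\label{reservoir}
In the logistic or linear model, let $X_1,\ldots,X_N$ take values in a finite set $\{\ell_1>\ldots>\ell_K\}\subset[\ul,\uh]$. Suppose that \eqref{level} is strict at every $\ell_k$, and let $\eps>0$. Then one can add agents with conviction $\ul$ and positive stubbornness, and find a periodic schedule, all of whose average profiles satisfy $m_i>\E X_i-\eps$ for $i=1,\ldots,N$.
\end{proposition}

\Proof
For a large integer $\lambda$, add $K$ \textit{reservoirs} of $\lambda^2$ inert agents each. We describe a cycle of length $T+1$. It starts from the state $x^0$ in which reservoir $k$ has opinion $\ell_k$ and the original agents have opinion $\ul$.

For each $i\le N$, split $[0,T]$ into intervals $E_{ik}$ of lengths $T\,\PP(X_i=\ell_k)$. During $E_{ik}$, connect $i$ to every member of reservoir $k$ with weight $1/\lambda$. The members of this reservoir share an opinion $r_k$, and
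$$
x_i'=\lambda(r_k-x_i)+f_i(x_i)\quad\text{on }E_{ik},\qquad r_k'=\frac1\lambda\sum_{i:\,t\in E_{ik}}(x_i-r_k).
$$
For fixed $T$ and $\lambda\to\infty$, we get $r_k\to\ell_k$ uniformly, and hence $x_i\to\ell_k$ boundedly in the interior of $E_{ik}$. Moreover,
$$
\lambda^2\,(r_k(T)-\ell_k)=\sum_i\int_{E_{ik}}\big(f_i(x_i)-x_i'\big)\,dt .
$$
Therefore the numbers $e_k=\sum_{l\le k}(r_l(T)-\ell_l)$ tend to zero and satisfy
$$
\lambda^2e_k\ge T\sum_i\E[f_i(X_i);X_i\ge\ell_k]-KN\uh-o(1).
$$
Choosing first $T$ and then $\lambda$ large, all the $e_k$ are positive and smaller than the gaps between the levels.

During $[T,T+1]$, isolate the original agents. For $k=1,\ldots,K-1$ in turn, connect all of reservoir $k$ to all of reservoir $k+1$, with one common weight, for a time $1/K$. This preserves $r_k+r_{k+1}$, and multiplies $r_k-r_{k+1}$ by any prescribed factor in $(0,1]$. We can thus lower $r_k$ from $\ell_k+e_k$ to $\ell_k$, which brings $r_{k+1}$ to $\ell_{k+1}+e_{k+1}$.

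The cycle ends at or above $x^0$, and for large $T$ and $\lambda$ the average of $x_i$ over it exceeds $\E X_i-\eps/2$. By comparison, this remains true in every repetition of the cycle from any state above $x^0$. Such a state is reached from $\ul{\bf 1}$ by charging, because strictness at $\ell_1$ forces $\ell_1<\uh$. Now apply Lemma \ref{inert}.
\qed

\begin{theorem}\label{sharpind}
Let $c>16/25$ in the logistic model, or $c>1/4$ in the linear model. There are a community and a periodic schedule such that, for each of its average profiles $m$, no $A\in{\cal A}$ satisfies $x^*(A)\ge c\,m$.
\end{theorem}

\Proof
We build a chain of leaders in which any such $A$ would force each leader closer to its conviction than the previous one.

\textit{Constants.} Fix $c_0\in(C^{-2},c)$. In the logistic model put $\rho=1/2$, and in the linear model take $\rho>0$ small. With $\beta=g(\rho)$, in both cases we have
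$$
\rho\le1/2,\qquad\rho<c_0,\qquad c_0(1+\beta)^2>1,
$$
and $g^+=\max(g,0)$ is nonincreasing on $[c_0,\infty)$. For $w>0$ define
$$
\tau(w)=c_0(1+\beta w),\qquad\psi(w)=\beta\,\tau(w)^q/w .
$$
Since $\tau(w)(1+\beta/w)\ge c_0(1+\beta)^2>1$, we have $\psi(w)>g^+(\tau(w))$. Also $\psi(w)\to\infty$ as $w\to0$. By uniform continuity on compact intervals, there are $0<w_1<\ldots<w_n=\rho^{-q}$ such that, with $\tau_j=\tau(w_j)$,
\begin{equation}\label{chain}
\psi(w_1)>\gamma,\qquad\psi(w_j)>g^+(\tau_{j-1})\quad(2\le j\le n).
\end{equation}
Note that $\tau_n=c_0/\rho>1$.

\textit{The community.} For $j=1,\ldots,n+1$, leader $j$ has conviction $u_j=\rho^{2j}$ and stubbornness $\Lambda^j/u_j^q$, so that $f_j(\theta u_j)=\Lambda^jg(\theta)$. For $j=1,\ldots,n$, sceptic $j$ has conviction $\eta<\rho u_{n+1}$ and stubbornness $\beta\Lambda^j/(w_ju_{j+1}^q)$. Here $\Lambda$ will be large and $\eta$ small.

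\textit{The schedule.} For $\delta\in(0,1/2)$, define random opinions as follows.
\begin{itemize}
\item Leader $j$ takes the value $\rho u_j$ with probability $1-\delta$, and $(1-\delta)u_j$ otherwise.
\item Sceptic $j$ takes the value $\rho u_j=u_{j+1}/\rho$ with probability $(1-2\delta)w_j\rho^q$, and $(1-\delta)u_{j+1}$ otherwise.
\end{itemize}
As $\delta\to0$, the expected opinion of sceptic $j$ tends to $(1+\beta w_j)u_{j+1}$. Fix $\delta$ so that it exceeds $\tau_ju_{j+1}/c$ for every $j$.

For $j\le n$, the contributions of the levels $\rho u_j$ and $(1-\delta)u_{j+1}$ to \eqref{level} are respectively at least
$$
(1-\delta)\beta\Lambda^j-(1-2\delta)\beta\Lambda^j\qquad\text{and}\qquad\delta g(1-\delta)\Lambda^{j+1}-\beta\Lambda^j/w_j .
$$
Both are positive for large $\Lambda$. The two remaining levels carry only a leader, and also contribute positively. By Proposition \ref{reservoir}, after adding agents of conviction $\eta$, some periodic schedule gives each sceptic $j$ an average opinion above $\tau_ju_{j+1}/c$.

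\textit{Fixed networks.} Suppose that $x^*(A)\ge c\,m$ in the enlarged community. We show by induction on $j=1,\ldots,n$ that the equilibrium opinion of leader $j+1$ lies in $[\tau_ju_{j+1},u_{j+1})$. This is absurd for $j=n$.

Apply \eqref{level} to $x^*(A)$ with $\ell=\tau_ju_{j+1}>\rho u_{j+1}$. The terms are bounded as follows.
\begin{itemize}
\item Sceptic $j$ has opinion at least $\ell$, so it contributes at most $-\Lambda^j\psi(w_j)(1-\eta/\ell)$.
\item Leader $j$ contributes at most $\Lambda\gamma$ if $j=1$. If $j\ge2$, it contributes at most $\Lambda^jg^+(\tau_{j-1})$, by the induction hypothesis.
\item Leaders $1,\ldots,j-1$ together contribute at most $\Lambda^j/(\Lambda-1)$.
\item Every other agent, except leader $j+1$, has conviction below $\ell$ and contributes at most $0$.
\end{itemize}
By \eqref{chain}, these bounds have a negative sum once $\Lambda$ is large and $\eta$ is small, independently of $A$ and of the added agents. So leader $j+1$ must contribute a positive amount, and its opinion lies in $[\ell,u_{j+1})$.
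\qed

\section{Communities with forbidden connections}\label{sect6}

Suppose now that $a_{ij}(t)$ may be positive only on the edges of a given graph $G$. Denote the corresponding optimal values by $\Mf(G)$ and $\Md(G)$. For the logistic or linear model, let $\Gamma(G)$ be the supremum of $\Md(G)/\Mf(G)$ over all positive $u,\sigma$. For connected $G$, this quantity is determined up to a factor $2$ by
$$
D=N-1-\min_i\deg_G(i),
$$
the largest number of non-neighbours of an agent.

\begin{theorem}\label{host}
Let $C$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] For every concave model and every graph, $\Md(G)\le\Md\le(D+C)\,\Mf(G)$.
\item[(ii)] In the logistic and linear models, $\Gamma(G)\ge1+D/2$ for every connected graph.
\item[(iii)] In the same two models, $\Gamma(G)\ge D-3\sqrt D$ if $G$ is a star.
\end{itemize}
\end{theorem}

\Proof
(i) Let $m$ be an average profile, and take $(y_i)$ from Lemma \ref{rounding}. Reset $y_i$ to $u_i$ whenever some donor $j$ with $u_j\ge y_i$ is not adjacent to $i$. The family stays affordable, and its sum drops by at most $D\sum_{j\in J}u_j$. The forest of Lemma \ref{realize} now lies in $G$. Hence
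$$
\sum_im_i\le CN\Mf(G)+D\sum_iu_i .
$$
The choice $A=0$ shows that $\sum_iu_i\le N\Mf(G)$.

(ii) Place a leader with $u=\sigma=1$ at a vertex of minimum degree. Its neighbours are sceptics of stubbornness $s$, and the other $D$ agents are followers. Sceptics and followers have conviction $\eta$.

For a fixed network, adding the equilibrium equations shows that each sceptic has $s(x_i^*-\eta)^q\le1$. No follower exceeds $\eta+s^{-1/q}$ either. Otherwise the highest follower would have $f_i(x_i^*)<0$ and no higher neighbour, which is impossible at equilibrium. Thus
$$
N\Mf(G)\le1+N(\eta+s^{-1/q}),
$$
and this is as close to $1$ as we wish.

To bound $\Md(G)$ from below, we may take the followers inert, by Lemma \ref{inert}. We use two operations. \textit{Waiting}, with all connections off, brings the leader to at least $1-\delta$. \textit{Mixing} a connected set of agents replaces their opinions by their mean and leaves the others unchanged. Mixing is the limit as $\lambda\to\infty$, uniformly on $Q$, of giving the edges within that set the weight $\lambda^2$ for a time $1/\lambda$. So any finite sequence of these operations can be approximated by a schedule.

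Let $W$ be a connected component of the subgraph induced by the followers. As $G$ is connected, some sceptic is adjacent to $W$. Wait, and then mix the leader, this sceptic and $W$. If the mean opinion of $W$ was $r$, it becomes at least $(|W|r+1-\delta)/(|W|+2)$. Finitely many repetitions bring it above $1/2-\delta$. After treating every component, switch off all connections. The total opinion then tends to at least $1+D(1/2-\delta)$, which proves (ii).

(iii) We may assume $D>9$. Use the same community, so that the leader is a leaf and the centre is the only sceptic. Put $k=\lfloor\sqrt D\rfloor$ and $h=1/(k+4)$. Number $k$ of the followers $1,\ldots,k$, and call the rest the \textit{bulk}. In one round we wait, and then mix the centre successively with
$$
1,\ \ldots,\ k,\ \text{the leader},\ \text{the bulk},\ k,\ \ldots,\ 1 .
$$
This imitates a regenerative heat exchanger; see \cite{KF} for a related use of many small mixing steps.

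Consider the ideal process in which the followers start at $0$, and the mixing in every round starts with the centre at $0$ and the leader at $1$. Mixing is linear and preserves order, so the true opinions of the followers are at least $1-\delta$ times the ideal ones. An ideal round is an affine map of the opinions of the followers. Its matrix is nonnegative with row sums below $1$, because each follower receives a positive share from the leader. Its iterates therefore converge to its unique fixed point.

At this fixed point, follower $j$ has opinion $(j+1)h$ and the bulk has opinion $(k+2)h=1-2h$. Indeed, on the way up, the centre and follower $j$ both move to $jh$. The leader raises the centre to $(kh+1)/2=(k+2)h$, so the bulk is unchanged. On the way down, the centre reaches follower $j$ with opinion $(j+2)h$ and restores it to $(j+1)h$. Finally, $(D-k)(1-2h)\ge D-3\sqrt D$, and we conclude as in (ii).
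\qed

\section{Large communities with bounded parameters}\label{sect7}

The examples of Theorem \ref{sharpmean} have parameters of very different sizes. When all connections are allowed, this is necessary for a substantial gain in a large community.

\begin{theorem}\label{large}
In the logistic model, suppose that $N\ge2$ and that all $u_i,\sigma_i$ lie in $[1/R,R]$. Then
$$
\Md-\Mf\le K_R\,\frac{\log N}{N},
$$
where $K_R$ depends only on $R$.
\end{theorem}

\Proof
We may assume $\ul<\uh$. Implied constants depend only on $R$. On $[\ul,\uh]$ we have $|f_i|\le R^3$, and $d_i(x)\ge R^{-2}(x-u_i)$ for $x\ge u_i$.

Take $m$ and $X_i$ as in Lemma \ref{levels}. Divide $[\ul,\uh]$ into $N$ equal cells, each containing its left endpoint. Let $p_{ik}$ be the probability that $X_i$ lies in cell $k$ and, when it is positive, let $v_{ik}$ be the conditional mean. List these pairs in decreasing order of $v_{ik}$, and consider the partial sums of $p_{ik}f_i(v_{ik})$. By \eqref{level} and Jensen's inequality, those which consist of whole cells are nonnegative.

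We round $p$ by repeated grouping, an idea used in bin packing \cite{KK}. Suppose that $n\ge16$ variables lie in $(0,1)$. Divide them into $\lceil n/8\rceil$ consecutive blocks of size at most $8$, and freeze the other variables. Pass to a vertex of the polytope of nonnegative values that preserve each $\sum_kp_{ik}=1$, the sum $\sum_{i,k}p_{ik}v_{ik}$, and the sum of $p_{ik}f_i(v_{ik})$ over each block. The $n'$ variables still in $(0,1)$ have independent columns and belong to at most $n'/2$ agents. Hence $n'\le n'/2+\lceil n/8\rceil+1$, so $n'\le n/2$. A partial sum cuts at most one block, so it changes by at most $8R^3$.

Initially $n\le N^2$. After $O(\log N)$ steps fewer than $16$ variables remain in $(0,1)$, and we round them arbitrarily so that each agent selects one value $z_i=v_{ik}$. Then $\sum_iz_i\ge\sum_im_i-O(1)$, and for some positive $\Delta=O(\log N)$,
\begin{equation}\label{almost}
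\sum_{i:\,z_i\ge\ell}f_i(z_i)\ge-\Delta
\end{equation}
whenever $\ell$ is the left endpoint of a cell.

Lower each $z_i>u_i$ to the larger of $u_i$ and the left endpoint of its cell. This reduces $\sum_iz_i$ by at most $R$ and does not decrease any $f_i(z_i)$. Negative terms now occur only at left endpoints, so \eqref{almost} holds for all $\ell$.

Finally, go through the agents with $z_i>u_i$ in decreasing order of $z_i$. Reset them to $u_i$ until the removed values $d_i(z_i)$ add up to at least $\Delta$, or none is left. This reduces $\sum_iz_i$ by at most $R^2(\Delta+R^3)$. For each $\ell$, either the sum in \eqref{almost} has no negative term left, or it has increased by at least $\Delta$. Lemma \ref{forest} now applies with $h=z$ and $b_i=f_i(z_i)$.
\qed

\begin{remark}
For large $R$, the rate is optimal up to the logarithm. Add to the three-agent example of Section \ref{sect4} another $N-3$ agents of conviction $\eta$ and large fixed stubbornness $s'$. At any equilibrium their total excess over $\eta$ is at most $1/(4s'\eta)$, and the bound in \eqref{static} still holds for the total opinion of the original three. So $N(\Md-\Mf)$ is bounded below by a positive constant.
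\end{remark}

\section{Conclusions and remarks}\label{sect8}

We have compared time-dependent and fixed symmetric networks, for constant positive convictions and unrestricted connection strengths.

\begin{itemize}
\item If all connections are allowed, the sharp factors in the logistic model are $5/4$ for the mean opinion and $25/16$ for all individual opinions at once. The fixed network can be taken to be a forest.
\item Over all concave models, the corresponding factors are $2$ and $4$. Both are sharp in the linear model.
\item If all connections are allowed, rewiring in the logistic model gains nothing for two agents or under the criterion of \cite{RT}. It gains little in large communities with bounded parameters.
\item On a connected graph of admissible connections, the worst-case factor in the logistic model lies between $1+D/2$ and $D+5/4$. Brief contacts can carry opinion through stubborn intermediaries who block every fixed network.
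\end{itemize}

We have not determined $\Gamma(G)$ exactly for a general graph, nor whether the logarithm in Theorem \ref{large} is needed. Our comparison also ignores the cost of connections, and it would be useful to find the best factor when fixed and time-dependent networks share a budget on $\sum_{i,j}a_{ij}$. The model with evolving convictions proposed in \cite{RT} is not covered by our results.

\end{document}
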